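# A randomized infeasible-interior-point algorithm for monotone linear complementarity problems with $\tilde O(n^{1/3}\log(1/\varepsilon))$ block Newton solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone linear complementarity problems of order $n$ that have a solution within known bounds. Zangiabadi and Mansouri solve them with $O(n\log(1/\varepsilon))$ successive Newton systems, and the best general bound known to us is $O(\sqrt n\log(1/\varepsilon))$. A *round* is the solution of one Newton system, or its transpose, for at most $t$ right-hand sides given simultaneously. For $1\le t\le n^{1/3}$ we give a randomized infeasible-interior-point algorithm that needs $O(\sqrt{n/t}\,\log^2n\,\log(1/\varepsilon))$ rounds and $\tilde O(n^{3/2}t^{1/2}\log(1/\varepsilon))$ further exact arithmetic operations, in expectation. Here $\varepsilon$ is measured relative to the initial gap and residual. For matrices with the sparsity of a three-dimensional grid, the expected total cost is $O(n^{1.7}\log(1/\varepsilon))$ operations.

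*MSC (2020):* 90C33, 90C51.

*Keywords:* linear complementarity problems, interior-point methods, polynomial complexity, multiple right-hand sides, sketching.

## 1. Introduction

Roos [18] introduced a full-Newton step infeasible interior-point method (IIPM) for linear optimization, and Mansouri et al. [16] carried it over to the monotone linear complementarity problem (LCP). Zangiabadi and Mansouri [20] lowered the iteration bound to $56n\log(\max\{(x^0)^Ts^0,\|r^0\|\}/\varepsilon)$. The order $O(n)$ per digit goes back to Potra [17] and is still quoted as the best for full-Newton step IIPMs [22]. Feasible methods [10] and the homogeneous method [19] need $O(\sqrt n)$ Newton systems per digit. We know of no smaller order for general monotone LCPs; see [15] for a recent account. Smaller bounds are known for linear optimization with few constraints [12].

In these methods each Newton system depends on the solution of the previous one. We show that this chain can be made polynomially shorter than $\sqrt n$ if each system may have $t$ right-hand sides. Under the assumptions of [20], and for $t\le n^{1/3}$, an expected number of $O(\sqrt{n/t}\log^2n)$ such solves per digit suffices (Theorem 4.6). For $t=\lfloor n^{1/3}\rfloor$ this is $O(n^{1/3}\log^2n)$. Only $\tilde O(n^{2/3})$ right-hand sides are then used per digit, too few to recover the matrix. Up to logarithms, the remaining work is the cost of writing these right-hand sides down.

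The result improves on $\sqrt n$ once $t$ exceeds a constant times $\log^4n$. It does not reduce the total number of right-hand sides, and it is not a bound on parallel depth, because the work between solves is sequential. It does reduce the running time when a block solve is cheaper than separate solves, as Section 5 shows.

Several ingredients are borrowed.

- We write the centering conditions as a fixed-point equation, using Smale's parametrization and the reflected resolvent of Lions and Mercier [13]. The closest earlier work in this respect is [21], which combines that parametrization with mirror descent for linear optimization.
- Updating coordinates at different rates is in the spirit of [3].
- The sketches are those of [2, 7]. Their use for detecting large changes, also over dyadic time intervals, comes from [1, 5].
- Replacing a matrix by a model learned from matrix-vector products appears in [8].

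Our contribution is a feasibility step that runs ahead on an entrywise model of the inverse Newton matrix and corrects the model in blocks.

Section 2 collects the tools, Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats sparse problems, and Section 6 concludes.

**Notations.** We write $e$ for the all-one vector, $xs$ for the componentwise product and $X=\operatorname{diag}(x)$. Scalar functions act componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\tilde O$ hides powers of $\log n$. We assume $n\ge4$ and put $\ell=1+\lceil\log_2n\rceil$. Arithmetic, including square roots, is exact.

## 2. Preliminaries

Let $M\in\mathbf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. We want to solve
$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0.\tag{P}$$
As in [20], we assume that $\rho_p,\rho_d>0$ are known such that some solution $\zeta^*=(x^*,s^*)$ satisfies
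$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d.\tag{2.1}$$
We start from $\zeta^0=(x^0,s^0)=(\rho_pe,\rho_de)$, with $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

Eliminating $\Delta s$ from a Newton system at $(x,s)>0$ leaves the matrix $M+X^{-1}S$. Fix an integer $t$ with $1\le t\le n^{1/3}$. A *round* is the solution of
$$(M+X^{-1}S)U=V\qquad\text{or}\qquad(M+X^{-1}S)^TU=V,\tag{2.2}$$
where $V$ has at most $t$ columns. After forming $r^0$, our algorithm uses $M$ only through rounds.

For pairs $\zeta=(x,s)$ and $\zeta'=(x',s')$ put $\gamma(\zeta)=x^Ts$ and $[\zeta,\zeta']=x^Ts'+s^Tx'$. For $0<\nu\le1$ define
$$\mathcal A_\nu=\{\zeta:\ s-Mx-q=\nu r^0\},$$
$$\mathcal N(\nu)=\{\zeta\in\mathcal A_\nu:\ \zeta>0,\ \ xs\ge\nu\mu^0e,\ \ \gamma(\zeta)\le8n\nu\mu^0\}.$$
Then $\zeta^0\in\mathcal N(1)$. By monotonicity, $\gamma$ is convex on $\mathcal A_\nu$, and
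$$[\zeta,\zeta']\le\gamma(\zeta)+\gamma(\zeta')\qquad(\zeta,\zeta'\in\mathcal A_\nu).\tag{2.3}$$
The set $\mathcal A_\nu$ contains the positive pair $\nu\zeta^0+(1-\nu)\zeta^*$. Hence for every $\mu>0$ it contains a positive pair with $xs=\mu e$, its *$\mu$-center* [9].

**Lemma 2.1.** *Let $\zeta\in\mathcal N(\nu)$, $\mu=\nu\mu^0$ and $0<\beta<1$. Every nonnegative $\zeta'\in\mathcal A_{\beta\nu}$ satisfies*
$$[\zeta',\zeta]\le\gamma(\zeta')/\beta+\gamma(\zeta)+2n\mu.$$

*Proof.* Put $\omega=\nu\zeta^0+(1-\nu)\zeta^*\in\mathcal A_\nu$. By (2.1) we have $\omega\ge\zeta^*$ and $[\zeta^0,\zeta^*]\le2n\mu^0$, so $\gamma(\omega)\le2n\mu$. Now (2.3) gives
$$[\zeta,\zeta^*]\le[\zeta,\omega]\le\gamma(\zeta)+2n\mu.$$
Therefore $\omega'=\beta\zeta+(1-\beta)\zeta^*\in\mathcal A_{\beta\nu}$ has $\gamma(\omega')\le\beta(\gamma(\zeta)+2n\mu)$. Finally, $\beta[\zeta',\zeta]\le[\zeta',\omega']\le\gamma(\zeta')+\gamma(\omega')$. ∎

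**Lemma 2.2.** *Let $\zeta\in\mathcal N(\nu)$ and $\mu=\nu\mu^0$. Let $\hat\zeta\in\mathcal A_{3\nu/8}$ satisfy $\gamma(\hat\zeta)\le n\mu$ and $\hat\zeta+\zeta/4\ge(\bar x,\bar s)$ for some $(\bar x,\bar s)>0$ with $\bar x\bar s\ge\mu e$. Then $\zeta^+=(4\hat\zeta+\zeta)/5$ lies in $\mathcal N(\nu/2)$.*

*Proof.* We have $\zeta^+\in\mathcal A_{\nu/2}$ and $\zeta^+\ge\frac45(\bar x,\bar s)$. Thus $\zeta^+>0$ and $x^+s^+\ge\frac{16}{25}\mu e$. From $4\hat\zeta=5\zeta^+-\zeta$ and Lemma 2.1 with $\beta=1/2$,
$$16\gamma(\hat\zeta)=25\gamma(\zeta^+)-5[\zeta^+,\zeta]+\gamma(\zeta)\ge15\gamma(\zeta^+)-4\gamma(\zeta)-10n\mu .$$
Hence $\gamma(\zeta^+)\le\frac{58}{15}n\mu<4n\mu$. ∎

The next lemma is standard [2, 7]. We include the short proof.

**Lemma 2.3.** *Fix a constant $C$. For every integer $b\ge1$ there are random matrices $\Psi$ and $\Phi$, each with $n$ columns and $\tilde O(1)$ nonzeros per column, with the following properties. For each fixed $a\in\mathbf R^n$, each property holds with probability at least $1-n^{-C}$.*

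(a) *$\Psi$ has $O(b\ell)$ rows. From $\Psi a$, every entry of $a$ can be estimated within $2\|a\|/\sqrt b$, in $O(\ell)$ operations per entry.*

(b) *$\Phi$ has $\tilde O(b)$ rows. If $\|a\|^2\le b$, then from $\Phi a$ one finds in $\tilde O(b)$ operations a set that contains $\{k:|a_k|\ge2\}$ and is contained in $\{k:|a_k|\ge1\}$.*

*Proof.* (a) Assign each index $k$ independently to one of $b$ buckets and give it a random sign $\sigma_k$. For each bucket, record the sum of $\sigma_ka_k$ over its indices. The sum in the bucket of $k$, multiplied by $\sigma_k$, has mean $a_k$ and variance at most $\|a\|^2/b$. It is therefore within $2\|a\|/\sqrt b$ of $a_k$ with probability at least $3/4$. Take the median of $O(\ell)$ independent copies.

(b) Use $2b\ell$ buckets. For each bucket and each of $\ell$ binary positions, record the signed sum over the indices in the bucket that have digit 1 in that position. Read the digit as 1 if this sum has modulus at least 1. If $|a_k|\ge2$, then by Chebyshev's inequality the bucket of $k$ yields all digits of $k$ with probability at least $1/2$. So $O(\ell)$ repetitions produce $\tilde O(b)$ candidates that include all such $k$. Estimate the candidates within $1/2$ by an independent sketch of type (a), and keep those whose estimate has modulus at least $3/2$. ∎

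## 3. An iteration of the algorithm

A main iteration starts from $\zeta=(x,s)\in\mathcal N(\nu)$, with $\mu=\nu\mu^0$. Its *feasibility step* computes a pair $\hat\zeta$ as in Lemma 2.2. No centering steps are needed.

Put $D=(XS^{-1})^{1/2}$ and scale each pair $(x',s')$ to $(u,y)=(D^{-1}x',Ds')/\sqrt\mu$. Then $\zeta$ becomes $(v,v)$ with $v=\sqrt{xs/\mu}\ge e$. The set $\mathcal A_{3\nu/8}$ becomes $\{y=\bar Mu+\bar q\}$, where
$$\bar M=DMD,\qquad\bar q=D\big(q+\tfrac38\nu r^0\big)/\sqrt\mu .$$
Define
$$R=2(I+\bar M)^{-1}-I,\qquad c=-2(I+\bar M)^{-1}\bar q .$$
The equation $y=\bar Mu+\bar q$ is equivalent to $u-y=R(u+y)+c$. Since $R(u+\bar Mu)=u-\bar Mu$, monotonicity gives $\|R\|\le1$. Moreover $I+\bar M=D(M+X^{-1}S)D$. So one round multiplies $t$ vectors by $R$ or by $R^T$.

For $z\in\mathbf R^n$ put
$$\varphi(z)=\sqrt{z^2+4e},\qquad f(z)=R\varphi(z)+c-z,\qquad g(z)=2f(z)^Tz+\|f(z)\|^2 .$$
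Let $(u^c,y^c)$ be the scaled $\mu$-center of $\mathcal A_{3\nu/8}$, and put $z^c=u^c-y^c$. Then $\varphi(z^c)=u^c+y^c$, so $f(z^c)=0$. By Lemma 2.1,
$$\|z^c\|_1\le v^T(u^c+y^c)\le(8/3+8+2)n<13n.\tag{3.1}$$
The map $z\mapsto R\varphi(z)+c$ is nonexpansive, so $\|f(z)+z-z^c\|\le\|z-z^c\|$. Squaring gives
$$g(z)\le2f(z)^Tz^c\qquad\text{for all }z.\tag{3.2}$$

**Lemma 3.1.** *Let $z^1,\dots,z^N$ satisfy $\sum_jg(z^j)\ge0$ and $\|\sum_jf(z^j)\|_\infty\le N/2$. Put*
$$p=\frac1N\sum_j\varphi(z^j),\qquad\hat u=\tfrac12(p+Rp+c),\qquad\hat y=p-\hat u.\tag{3.3}$$
*Then $(\hat u,\hat y)$, scaled back, satisfies the hypotheses of Lemma 2.2.*

*Proof.* Let $u^j=(\varphi(z^j)+z^j)/2$ and $y^j=(\varphi(z^j)-z^j)/2$. These vectors are positive and $u^jy^j=e$. The pair $(u^j+f(z^j)/2,\ y^j-f(z^j)/2)$ lies in the scaled $\mathcal A_{3\nu/8}$ and has gap $n-g(z^j)/4$. The average of these pairs is $(\hat u,\hat y)$, so $\hat u^T\hat y\le n$ by convexity.

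The averages $\bar u,\bar y$ of $u^j,y^j$ satisfy $\bar u\bar y\ge e$, by the Cauchy–Schwarz inequality. They differ from $\hat u,\hat y$ by at most $1/4$ in each entry, and $v\ge e$. ∎

We generate the points $z^j$ with the help of a model of $R$. Put $\eta=1/(10t)$.

**Lemma 3.2.** *In $O(t\ell)$ rounds one obtains a representation of a matrix $\tilde R$, any entry of which can be evaluated in $O(\ell)$ operations, such that with probability at least $1-1/(2n)$*
$$|\tilde R_{ik}-R_{ik}|\le\min\{\eta,\,|R_{ik}|\}\qquad\text{for all }i,k.\tag{3.4}$$

*Proof.* Compute $R\Psi^T$, with $\Psi$ from Lemma 2.3(a) and $b=3600t^2$. The rows of $R$ have norm at most 1, so all entries are estimated within $\eta/3$ with the stated probability. Replace estimates of modulus at most $2\eta/3$ by zero. An entry whose estimate is kept has modulus greater than $\eta/3$. An entry whose estimate is replaced has modulus at most $\eta$. ∎

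Let $J$ be the power of two with $\sqrt{nt}/2<J\le\sqrt{nt}$. Note that
$$2\le J<n,\qquad t^2\le2J,\qquad\eta J^2\le n/10.\tag{3.5}$$
Let $N$ be the least multiple of $J$ with $N\ge432n\ell^2$. The feasibility step makes $N$ *moves*, most of which need no round. A *dyadic interval* is a set of moves $\{k\tau+1,\dots,(k+1)\tau\}$, where $\tau$ is a power of two.

Each index $i$ has a *period* $\tau_i\in\{1,2,4,\dots,J\}$. It is *slow* if $\tau_i=J$ and *fast* otherwise. A *promotion* halves $\tau_i$. A *stage* of $i$ is a maximal sequence of moves during which $\tau_i$ is constant.

We keep a set $\mathcal K$ of fast indices whose rows and columns of $R$ have been computed. Let $\mathcal B$ be the set of the other fast indices, and put
$$m=\sum_{i\in\mathcal B}n/\tau_i .$$
The matrix $\hat R$ agrees with $R$ on the rows and columns in $\mathcal K$, and with $\tilde R$ elsewhere. We also keep a reference point $z^\circ$ for which $f(z^\circ)$ is known. At move $j$ the true and the predicted residual are
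$$f^j=f(z^j),\qquad\hat f^j=f(z^\circ)+\hat R\big(\varphi(z^j)-\varphi(z^\circ)\big)-(z^j-z^\circ).\tag{3.6}$$

---

**Feasibility step**

Compute $c$ and $\tilde R$. Set $z:=z^\circ:=0$, $\mathcal K:=\emptyset$ and all $\tau_i:=J$. Compute $f(z^\circ)$.

**for** $j=1,\dots,N$: set $z^j:=z$ and do the following, in order.

1. *Update.* For each $i$ with $\tau_i\mid j$, let $\mathcal I$ be the set of moves of its current stage since its last update, including $j$. Add to $z_i$ the quantity $\frac1{2\tau_i}\sum_{k\in\mathcal I}f_i^k$ if $i$ is slow, and $\frac1{2\tau_i}\sum_{k\in\mathcal I}\hat f_i^k$ if $i$ is fast.

2. *Promotion.* For each $i$ with $\tau_i>1$, set $\tau_i:=\tau_i/2$ and $z_i:=0$ if at least one of the following holds:
   - (T1) $|z_i|\ge n/\tau_i$;
   - (T2) some dyadic interval $\mathcal I$ ends at $j$, lies in the current stage of $i$, and satisfies $|\mathcal I|\le\tau_i$ and $|\sum_{k\in\mathcal I}\hat f_i^k|\ge2n$.

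3. *Synchronization.* If $J\mid j$ or $m>J$, compute the rows and columns of $R$ indexed by $\mathcal B$ and move these indices to $\mathcal K$. Set $z^\circ:=z$ and compute $f(z^\circ)$.

**return** the pair (3.3), scaled back.

FIGURE 1. The feasibility step

---

Section 4.3 explains how Figure 1 is implemented. The full algorithm is given in Figure 2.

---

**Infeasible algorithm with block Newton solves**

**Input:** accuracy $\varepsilon>0$; block size $t$; bounds $\rho_p,\rho_d$.

Set $\zeta:=\zeta^0$ and $\nu:=1$.

**while** $\nu\max\{8n\mu^0,\|r^0\|\}>\varepsilon$:

1. Run the feasibility step with fresh randomness. Abort it if it exceeds the bounds of Lemmas 4.4 and 4.5.
2. If it returns $\hat\zeta$ and $\zeta^+=(4\hat\zeta+\zeta)/5$ lies in $\mathcal N(\nu/2)$, set $\zeta:=\zeta^+$ and $\nu:=\nu/2$.

FIGURE 2. The algorithm

---

By (3.3), $\hat\zeta$ always lies in $\mathcal A_{3\nu/8}$. So the membership test involves only the inequalities defining $\mathcal N(\nu/2)$, and costs $O(n)$ operations.

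## 4. Analysis of the feasibility step

In Sections 4.1–4.3 we assume that (3.4) holds.

### 4.1. The error of the model

Put $\delta^j=\hat f^j-f^j$.

**Lemma 4.1.** *At every move, $\|\delta^j\|_\infty\le\eta J$, $\|\delta^j\|\le J$, and $\delta_i^j=0$ for $i\in\mathcal K$. Consequently, for each $i$, the sum of $|\delta_i^j|$ is at most $n/10$ over any $J$ moves, and also over all moves at which $i$ is fast. An index of period 1 belongs to $\mathcal K$.*

*Proof.* At the start of each move $m\le J<n$, so $\mathcal B$ contains no index of period 1. We have
$$\delta^j=(\hat R-R)\big(\varphi(z^j)-\varphi(z^\circ)\big),$$
and the rows and columns of $\hat R-R$ in $\mathcal K$ vanish. A slow entry of $z$ changes only at multiples of $J$, and a synchronization follows in the same move. Hence only the columns in $\mathcal B$ contribute.

Let $i\in\mathcal B$. This index was slow when $z^\circ$ was set, so (T1) gives $|z_i^\circ|<n/J$. It also gives $|z_i^j|<n/\tau_i$. Since $\varphi$ is even and 1-Lipschitz, $|\varphi(z_i^j)-\varphi(z_i^\circ)|\le n/\tau_i$. These bounds sum to $m\le J$.

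By (3.4), the entries of $\hat R-R$ have modulus at most $\eta$, and its columns have norm at most 1. This proves the two norm bounds. The sums are bounded by (3.5), because an index stays in $\mathcal B$ for at most $J$ moves. ∎

### 4.2. The effect of the feasibility step

To each stage of an index $i$ we attach its period $\tau$ and a number $\xi$. If $i$ is updated in the last move of the stage, $\xi$ is the value of $z_i$ after that update and before any reset. Otherwise $\xi=0$. Define
$$E=\frac12\sum_{j=1}^N\|f^j\|^2+\sum_{\text{stages}}\tau\xi^2,\qquad\Pi=\sum_{\text{promotions}}\frac{n^2}{\tau},$$
where in $\Pi$ the period is the one before the promotion.

**Lemma 4.2.** *We have $\Pi\le E$ and $\sum_jg(z^j)\ge E/2$.*

*Proof.* A stage that ends by (T1) has $\tau\xi^2\ge n^2/\tau$. If it ends by (T2), then $|\sum_{\mathcal I}f_i^k|\ge1.9n$ by Lemma 4.1, and so $\frac12\sum_{\mathcal I}(f_i^k)^2\ge n^2/\tau$. Different stages involve different pairs (index, move). Hence $\Pi\le E$.

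Now fix a stage of $i$. Its updates cut it into blocks $1,\dots,r$ of at most $\tau$ moves, and the last block may end without an update. Let $a_{h-1}$ be the constant value of $z_i^j$ in block $h$, so that $a_0=0$. Let $w_h$ be the sum of $f_i^j$ over this block. By the Cauchy–Schwarz inequality,
$$\sum_{j\in\text{block }h}\Big(2f_i^jz_i^j+\tfrac12(f_i^j)^2\Big)\ge2w_ha_{h-1}+\frac{w_h^2}{2\tau}=2\tau\Big(a_{h-1}+\frac{w_h}{2\tau}\Big)^2-2\tau a_{h-1}^2.\tag{4.1}$$
If block $h$ ends with an update, the new value is $a_h=a_{h-1}+(w_h+\theta_h)/(2\tau)$, where $\theta_h$ is the error of the sum used. Otherwise put $\theta_h=0$. All $\theta_h$ vanish when $\tau=J$ or $\tau=1$. In the other cases $\sum_h|\theta_h|\le n/10$ by Lemma 4.1, and $|a_h|<n/\tau$ for $h<r$.

Consider the first term on the far right of (4.1). For $h<r$ it is at least $2\tau a_h^2-2|\theta_h||a_h|$. For $h=r$ it is at least $\tau\xi^2-\theta_r^2/(2\tau)$. Summing over the blocks gives
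$$\sum_{j\in\text{stage}}\Big(2f_i^jz_i^j+\tfrac12(f_i^j)^2\Big)\ge\tau\xi^2-\lambda,$$
where $\lambda=0$ if $\tau=J$, and otherwise
$$\lambda\le\frac{n^2}{5\tau}+\frac{n^2}{200\tau}\le\frac{n^2}{4\tau}.$$

A stage with $\tau<J$ was opened by a promotion that contributes $n^2/(2\tau)$ to $\Pi$. So the losses $\lambda$ total at most $\Pi/2$. Sum over all stages and add $\frac12\sum_j\|f^j\|^2$. This yields $\sum_jg(z^j)\ge E-\Pi/2\ge E/2$. ∎

**Lemma 4.3.** *We have $\|\sum_jf^j\|_\infty\le216n\ell^2$ and $E=O(n^2\ell^2)$. The feasibility step returns a pair $\hat\zeta$ for which $\zeta^+\in\mathcal N(\nu/2)$.*

*Proof.* Put $W=\|\sum_jf^j\|_\infty$. By Lemma 4.2, (3.2) and (3.1),
$$E\le4\Big(\sum_jf^j\Big)^Tz^c\le52nW.\tag{4.2}$$

Consider a stage of $i$ with period $\tau>1$ and last move $j_1$. We split the sum of $f_i^j$ over the stage into three parts.

- The blocks completed before $j_1$ contribute at most $2n+n/10$ in modulus, because (T1) failed after the last of them.
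- The remaining moves before $j_1$ form an interval of length less than $\tau$. It is a disjoint union of at most $2(\ell-1)$ dyadic intervals, and (T2) failed for each of them. They contribute at most $4n(\ell-1)+n/10$.
- The last move contributes $f_i^{j_1}$.

So the sum has modulus at most $4n\ell+|f_i^{j_1}|$. Over a stage of period 1 the sum equals $2\xi$. An index has at most $\ell$ stages, and at most one of them has period 1. By the Cauchy–Schwarz inequality and (4.2),
$$W\le4n\ell^2+\sqrt{2\ell E}+2\sqrt E\le4n\ell^2+\sqrt{416n\ell W}\le4n\ell^2+\frac W2+208n\ell .$$
Thus $W\le216n\ell^2\le N/2$, and (4.2) bounds $E$. Since $\sum_jg(z^j)\ge0$, Lemmas 3.1 and 2.2 apply. ∎

### 4.3. The cost of the feasibility step

**Lemma 4.4.** *There are $O(\tau\ell^2)$ promotions from period $\tau$, and $O(n\ell^2/J)$ synchronizations. The feasibility step needs $O(\sqrt{n/t}\,\ell^2)$ rounds.*

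*Proof.* The first claim follows from $\Pi\le E=O(n^2\ell^2)$. In particular, only $O(J\ell^2)$ indices ever become fast.

There are $N/J$ synchronizations at multiples of $J$. At any other synchronization $m>J$. Each $i\in\mathcal B$ has then been promoted from period $2\tau_i$ since the previous synchronization. These promotions contribute $nm/2>nJ/2$ to $\Pi$. So there are $O(n\ell^2/J)$ synchronizations in all.

A synchronization takes $O(1+|\mathcal B|/t)$ rounds. The slow updates at a multiple of $J$ take one round, since they need only the product of $R$ with the sum of the last $J$ vectors $\varphi(z^k)$. All other residuals used in Figure 1 are predicted ones. Including Lemma 3.2, the number of rounds is
$$O\big(t\ell+n\ell^2/J+J\ell^2/t\big).$$
This is $O(\sqrt{n/t}\,\ell^2)$, because $t^3\le n$. ∎

**Lemma 4.5.** *There is an implementation that, with probability at least $1-1/(2n)$, reproduces Figure 1 exactly, with $O(\sqrt{n/t}\,\ell^2)$ rounds and $\tilde O(nJ)$ other operations.*

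*Proof.* Handling the right-hand sides and solutions of all rounds costs $\tilde O(nJ)$. Since $n/J=O(J)$, we may also spend $\tilde O(n)$ operations per synchronization and per fast index.

*Sums of residuals.* Let $\hat F^j=\sum_{k\le j}\hat f^k$. Let $j_0$ be the last synchronization before move $j$, or $0$ if there is none. By (3.6),
$$\hat F^j=\hat F^{j_0}+(j-j_0)f(z^\circ)+\hat Ra^j-b^j,\tag{4.3}$$
where
$$a^j=\sum_{j_0<k\le j}\big(\varphi(z^k)-\varphi(z^\circ)\big),\qquad b^j=\sum_{j_0<k\le j}(z^k-z^\circ).$$
The vectors $a^j$ and $b^j$ are supported on the fast indices. We compute and store them for every $j$, in $\tilde O(NJ)$ operations in all.

At each synchronization we store $f(z^\circ)$ and the whole vector (4.3). The product $\hat Ra^j$ takes one extra round for the columns in $\mathcal K$, and $\tilde O(n|\mathcal B|)$ operations for those in $\mathcal B$. The sums of $z^k$ and $\varphi(z^k)$ needed for the slow updates and for (3.3) are obtained from $a^j$ and $b^j$. We also record when each index joins $\mathcal K$. Then any entry of any present or past $\hat F^j$ can be evaluated in $\tilde O(J)$ operations.

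*Updates and (T1).* By Lemma 4.4, the number of fast updates is $\sum_\tau(N/\tau)\,O(\tau\ell^2)=\tilde O(n)$. Each costs $\tilde O(J)$. Test (T1) needs checking only after an update.

*Test (T2).* For a dyadic interval $\mathcal I$ with $|\mathcal I|\le J$, put $w^{\mathcal I}=\frac1n\sum_{k\in\mathcal I}\hat f^k$. Lemmas 4.1 and 4.3, with (3.5), give
$$\|w^{\mathcal I}\|\le\frac{\sqrt{2JE}+J^2}{n}\le O(\ell\sqrt J)+t=O(\ell\sqrt J).$$
Draw $\Phi$ from Lemma 2.3(b) with a suitable $b=O(J\ell^2)$, independently of $\tilde R$. We maintain $\Phi\hat f^j$ and store its partial sums, as follows.

- We compute $\Phi$ times column $i$ of $\hat R$ when $i$ becomes fast, and again when it joins $\mathcal K$. The column does not change in between, or afterwards.
- Each of the $\tilde O(n)$ changes of a fast entry of $z$ then changes $\Phi\hat f^j$ at a cost of $\tilde O(J)$.
- After a synchronization we start again from $\Phi f(z^\circ)$.

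At the end of each of the at most $2N$ intervals $\mathcal I$, we decode $\Phi w^{\mathcal I}$ in $\tilde O(J)$ operations. We then check (T2) exactly, by (4.3), for the indices returned.

The sequence defined by Figure 1 depends on $\tilde R$ but not on $\Phi$. So, by a union bound, all decodings along this sequence are correct with probability at least $1-1/(2n)$. In that event no promotion is missed, and by induction on $j$ the implementation follows Figure 1.

Finally, an index returned for $\mathcal I$ has $|\sum_{\mathcal I}f_i^k|\ge0.9n$, and hence $\sum_{\mathcal I}(f_i^k)^2\ge0.81n^2/|\mathcal I|$. The intervals of length $\tau$ therefore return $O(\tau E/n^2)$ indices in total. Over all lengths this is $O(J\ell^2)$ indices, and checking them costs $\tilde O(J^2)$. ∎

### 4.4. Complexity analysis

By Lemmas 3.2 and 4.3–4.5, each pass through the loop of Figure 2 succeeds with probability at least $1-1/n$, whatever happened before. A failed pass leaves the iterate unchanged, and its cost is bounded by the abort rule. A successful pass halves $\nu$. On $\mathcal N(\nu)$ the gap is at most $8n\nu\mu^0$, and the residual is $\nu r^0$. This proves the main result.

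**Theorem 4.8's counterpart.** The following statement replaces the main theorem of [20].

**Theorem 4.6.** *Let $M$ be positive semidefinite, not necessarily symmetric, and let (P) have a solution satisfying (2.1). Let $t$ be an integer with $1\le t\le n^{1/3}$, and put*
$$\Lambda=\max\left\{1,\ \left\lceil\log_2\frac{\max\{8(x^0)^Ts^0,\ \|r^0\|\}}{\varepsilon}\right\rceil\right\}.$$
*With probability one the algorithm stops, and its output is an $\varepsilon$-solution. It uses at most $\Lambda$ different Newton matrices. The expected number of rounds (2.2), each with at most $t$ right-hand sides, is*
$$O\!\left(\sqrt{n/t}\ \log^2n\cdot\Lambda\right).$$
*Apart from forming $r^0$, the expected number of other arithmetic operations is $\tilde O(n^{3/2}t^{1/2}\Lambda)$. In particular, $t=\lfloor n^{1/3}\rfloor$ gives $O(n^{1/3}\log^2n\cdot\Lambda)$ rounds and $\tilde O(n^{5/3}\Lambda)$ other operations.*

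**Remark 4.7.** Under (2.1), $k$ consecutive passes at a given iterate fail with probability at most $n^{-k}$. Repeated failure therefore indicates that (P) has no solution, or that $\rho_p$ or $\rho_d$ is too small.

## 5. An application to sparse problems

We report no numerical experiments, and the constants above are not tuned for practice. We show instead that the smaller number of rounds can lower the arithmetic complexity.

A *dissection tree* for $M$ is a binary tree whose nodes partition the indices, such that $M_{ik}=0$ unless the nodes of $i$ and $k$ lie on a common path from the root. The *front* of a node consists of its own indices, together with those indices of its ancestors that are coupled to its subtree by $M$ or $M^T$. We assume that

(D) a dissection tree of depth at most $\log_2n+O(1)$ is given, whose fronts at depth $d$ have size $O((n/2^d)^{2/3})$.

For nearest-neighbor couplings on a cubic grid, repeated bisection by coordinate planes gives such a tree.

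We use two known bounds on matrix multiplication. Square matrices of order $\sigma$ can be multiplied in $O(\sigma^{2.38})$ operations [6]. A $\sigma\times\sigma$ matrix and a $\sigma\times\lceil\sqrt\sigma\rceil$ matrix can be multiplied in $O(\sigma^{2.047})$ operations [11].

**Corollary 5.1.** *Under the assumptions of Theorem 4.6 and (D), an $\varepsilon$-solution can be found in an expected number of $O(n^{1.7}\Lambda)$ arithmetic operations.*

*Proof.* Take $t=\lfloor n^{1/3}\rfloor$. Factor $I+\bar M$ by block elimination from the leaves to the root, as in nested dissection [14]. All pivot blocks have positive definite symmetric part, so no pivoting is needed. Each node requires $O(1)$ dense products and inversions of the order of its front. One factorization therefore costs $O(n^{1.59})$.

In a round, each node performs $O(1)$ products of a matrix of order at most $\sigma=O((n/2^d)^{2/3})$ with a matrix of $t$ columns. Since $\sqrt\sigma=O(t)$, the columns can be cut into $O(t/\sqrt\sigma)$ groups of at most $\lceil\sqrt\sigma\rceil$. The node then costs $O(t\sigma^{1.547})$. The at most $2^d$ nodes at depth $d$ together cost $O(nt\,n^{0.032})$. So a round costs $\tilde O(n^{4/3+0.032})$.

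Multiply by $\tilde O(n^{1/3}\Lambda)$ rounds. Then add the $\Lambda$ factorizations and the $\tilde O(n^{5/3}\Lambda)$ other operations. Every exponent is smaller than $1.7$. ∎

For comparison, $\sqrt n$ successive substitutions with the same factors cost on the order of $n^{11/6}$ operations. The exponent $11/6$ is also what the bound of Dong et al. [4] gives for linear optimization with separators of size $n^{2/3}$.

## 6. Concluding remarks

With $t\le n^{1/3}$ simultaneous right-hand sides and randomization, a monotone LCP satisfying (2.1) needs $\tilde O(\sqrt{n/t})$ successive Newton solves per digit in expectation. The restriction on $t$ comes from the accuracy required of the entrywise model. We do not know whether the same trade-off holds for larger $t$, or whether it is optimal. Theorem 4.6 also leaves open whether a randomized method with a single right-hand side per solve can go below $\sqrt n$.
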